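# SHARP ORACLE RATES FOR DISTRIBUTED SPARSE COVARIANCE ESTIMATION UNDER FOUR MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating a $d\times d$ covariance matrix with $s$ nonzero entries from $N$ heavy-tailed observations stored on a network. Our estimator uses a bound $\sigma^2$ on the fourth moments and does not know $s$. With probability $1-\delta$, its Frobenius error is at most $\sigma\sqrt{s(2\log(3/\delta)+1)/N}$ once the nonzero off-diagonal entries exceed, up to a lower-order term,
$$\theta^\star=\frac{\sigma}{\sqrt N}\left(\sqrt{2\log\frac{d^2}{s\delta}}+\sqrt{2\log\frac1\delta}\right).$$
As $\delta\to0$, the constant in the error is optimal even if the support is known. The threshold is also exact: when $\log(1/\delta)=o(\log(d^2/s))$, the minimax error just below it jumps to $(1+o(1))\sigma\sqrt{2(s-d)\log(d^2/s)/N}$. The estimator runs on every connected network, in a number of rounds independent of $d$. We also determine the optimal rates under fewer than four moments.

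## 1 INTRODUCTION

Portfolio selection, discriminant analysis and the study of gene networks all require a covariance matrix whose dimension $d$ may exceed the sample size $N$. Sparsity makes such a matrix estimable (Bickel & Levina, 2008). An oracle that knows the positions of the $s$ nonzero entries has Frobenius error of order $\sqrt{s/N}$. We ask when this accuracy is attainable without the oracle, if the data are heavy-tailed and divided among agents.

The manuscript *Distributed Estimation of Sparse Covariance Matrix under Heavy-Tailed Data*, cited below as [A], gives a first answer. It combines a Huber loss, a log-determinant barrier and a non-convex penalty, and its Theorem 3 establishes the oracle rate.

The hypotheses of that theorem are restrictive. In its notation, nonzero entries must exceed $b\lambda$, where $\lambda\gtrsim\sigma\sqrt{\log d/N}$. The penalty curvature must satisfy $L_q\le c_q\mu_0/\sqrt s$, where $\mu_0<2$ and the proof takes $c_q\le1/240$. Assumption 3 of [A] gives $q'(0)=0$ and $q'(b\lambda)=\lambda$, so $bL_q\ge1$. The required signal is therefore at least of order $\sigma\sqrt{s\log d/N}$. No entry exceeds $\sigma$, so this forces $N\gtrsim s\log d\ge d\log d$.

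We use a different estimator and obtain the following improvements.

| | [A] | This paper |
|---|---|---|
| Finite moments | $4+4\nu$, $\nu>0$ | $4$ |
| Minimum signal | $\gtrsim\sigma\sqrt{s\log d/N}$ | $(1+o(1))\theta^\star$ |
| Implied sample size | $\gtrsim s\log d$ | $\gtrsim\log(d^2/(s\delta))$ |
| Error bound at confidence $1-\delta$ | order $\delta^{-1}\sqrt{s/N}$ | $\sigma\sqrt{s(2\log(3/\delta)+1)/N}$ |
| Mixing parameter | $\rho<0.19$ | any $\rho<1$ |

Our contributions are threefold.

- **An asymmetric robust score.** False selections and omissions must be controlled at different exponential rates. We give one explicit score that attains both Gaussian exponents under four moments.
- **An adaptive decentralized algorithm.** The estimator depends on the data through additive statistics, so one run of network averaging suffices. It uses neither the sparsity nor the signal strength.
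- **Matching statistical bounds.** We prove an oracle inequality for all $N,d,s,\delta$. Lower bounds against all centralized estimators identify the threshold and the leading constants on its two sides.

## 2 RELATED WORK

**Covariance estimation under heavy tails.** Avella-Medina et al. (2018) and Ke et al. (2019) obtain entrywise errors of order $\sqrt{\log d/N}$ under four moments. Thresholding then gives Frobenius error of order $\sqrt{s\log d/N}$. It also recovers the support, and so permits refitting, when signals exceed a large multiple of $\sqrt{\log d/N}$. This route gives neither the quantity $\log(d^2/s)$ nor sharp constants.

Our score extends that of Catoni (2012). Van Parys & Zwart (2026) derive scores of this type by duality, with equal exponents in the two tails. A pair of quadratics related to ours appears in Nishiyama's (2021) analysis of divergences under moment constraints.

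**Oracle rates under sparsity.** Rigollet & Tsybakov (2012) study minimax Frobenius rates for Gaussian data, and Wei & Zhao (2023) obtain the oracle rate for sub-Gaussian data. The closest sharp result is due to Ndaoud (2019), building on Butucea et al. (2018). It locates the transition between oracle and minimax expected risk for a sparse vector in independent Gaussian noise. Here the noise is heavy-tailed and dependent across entries, and the alternatives must be covariance matrices. We know of no earlier sharp oracle threshold in this setting. Our adaptation rule follows the step-up idea analyzed by Abramovich et al. (2006).

**Distributed covariance estimation.** The method of [A] uses gradient tracking. We use the standard Chebyshev acceleration of network averaging (see Scaman et al., 2017). Tan & Han (2026) study a different problem, in which features are divided among agents and bits are limited.

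## 3 PROBLEM FORMULATION

There are $m$ agents on a connected graph. Agent $i$ holds $n$ observations $\{\mathbf x_j\}_{j\in\mathcal J_i}$. All $N=mn$ observations are independent copies of a zero-mean vector $\mathbf x\in\mathbb R^d$, $d\ge2$, with covariance $\boldsymbol\Sigma^\star$.

**Assumption 1.** The mixing matrix $\mathbf W$ is symmetric and doubly stochastic, and $W_{ii'}=0$ for distinct non-adjacent agents. A number $\rho\in(0,1)$ with $\|\mathbf W-\mathbf 1\mathbf 1^\top/m\|_2\le\rho$ is known.

**Assumption 2.** For a known $\sigma>0$, we have $\mathrm E x_k^4\le\sigma^2$ for all $k$.

The moment assumption of [A] implies Assumption 2 with the same $\sigma$.

Let $\mathcal S$ be the support of $\boldsymbol\Sigma^\star$ together with the diagonal, and let $s$ be any integer with $|\mathcal S|\le s\le d^2$. For $\delta\in(0,1)$, write
$$L=\log(d^2/s),\qquad D=\log(1/\delta),\qquad H=L+D,\qquad t=\log(3/\delta).$$
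Thus $\theta^\star=\sigma(\sqrt{2H}+\sqrt{2D})/\sqrt N$. The letters $c,C$ denote positive universal constants.

**Definition 1** (Asymmetric score)**.** For $a,b>0$, let
$$\psi_{a,b}(y)=\frac1a\log\left(1+ay+\frac{a(2a+b)}6y^2\right).$$

The case $a=b$ is Catoni's upper envelope.

## 4 WARM-UP: CENTRALIZED ESTIMATION

**Selection and estimation.** To prepare for networks, we allow deterministic weights $c_j\in[0,1]$ with sum $M>0$. The centralized estimator has $c_j=1$ and $M=N$. Define
$$G^\pm_{kl}(a,b)=\sum_{j=1}^Nc_j\,\psi_{a,b}\left(\pm\frac{x_{jk}x_{jl}}{\sigma\sqrt M}\right)+\frac{a-b}6.\tag{1}$$
Let $u=\sqrt{2t}$ and $R=\lceil\log d\rceil$. For $r\ge1$, set
$$s_r=d^2e^{-r},\quad z_r=r+t+8,\quad h_r=r+t+5\log z_r,\quad a_r=\sqrt{2h_r},\quad b_r=\sqrt{2(h_r-r)}.$$
Level $r$ is tuned to sparsity $s_r$.

**Algorithm 1.**

1. For $r=1,\dots,R$, let $\widehat{\mathcal S}_r$ consist of the diagonal and all $(k,l)$ with $\max_\pm G^\pm_{kl}(a_r,b_r)>a_r$.
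2. Call level $r$ *active* if $|\widehat{\mathcal S}_r|\ge s_r$. Let $\widehat{\mathcal S}$ be the union of the sets at active levels.
3. Set $\widetilde\Sigma_{kl}=\sigma M^{-1/2}G^+_{kl}(u,u)$ on $\widehat{\mathcal S}$, and zero elsewhere.
4. Return $\widetilde{\boldsymbol\Sigma}$ and its Frobenius projection $\widehat{\boldsymbol\Sigma}$ onto the positive semidefinite cone.

Level $R$ is always active, because $s_R\le d$.

**Deviation analysis.** Put $\mu_{kl}=\sqrt M\,\Sigma^\star_{kl}/\sigma$.

**Theorem 1** (Gaussian exponents)**.** *Under Assumption 2, for all $a,b>0$ and either choice of sign, $X=G^\pm_{kl}(a,b)\mp\mu_{kl}$ satisfies*
$$\mathrm Ee^{aX}\le e^{a^2/2},\qquad \mathrm Ee^{-bX}\le e^{b^2/2}.$$

Theorem 1 shows that thresholding at $a$ separates $\mu_{kl}=0$ from $\mu_{kl}=a+b$ with error probabilities at most $e^{-a^2/2}$ and $e^{-b^2/2}$. The two terms of $\theta^\star$ come from these two exponents.

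## 5 ESTIMATION OVER NETWORKS

**Decentralized algorithm.** Algorithm 1 uses $2R+1$ matrices of the form (1). Fix $\eta\in(0,1)$, put $M=N/(1+\eta)$, and let $\mathsf C_T$ be the Chebyshev polynomial of degree $T$.

**Algorithm 2.** Each agent $i$ proceeds as follows.

1. Compute the $2R+1$ matrices with entries $n^{-1}\sum_{j\in\mathcal J_i}\psi_{a,b}(\pm x_{jk}x_{jl}/(\sigma\sqrt M))$, and stack them as $\mathbf Y_i^{(0)}$.
2. Set $\mathbf Y_i^{(1)}=\rho^{-1}\sum_{i'}W_{ii'}\mathbf Y_{i'}^{(0)}$. For $1\le v<T$, set
$$\mathbf Y_i^{(v+1)}=2\rho^{-1}\sum_{i'}W_{ii'}\mathbf Y_{i'}^{(v)}-\mathbf Y_i^{(v-1)}.$$
3. Run Algorithm 1 with $M\mathbf Y_i^{(T)}/\mathsf C_T(1/\rho)$ in place of the sums in (1).

**Theorem 2** (Convergence of Algorithm 2)**.** *Suppose Assumption 1 holds and $T\ge\log(2m/\eta)/\sqrt{1-\rho^2}$. Then each agent's output equals that of Algorithm 1 for some deterministic weights $c_j\in(0,1]$ with sum $N/(1+\eta)$.*

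Stopping after $T$ rounds thus costs a factor $1+\eta$ in sample size. All weights are positive, so the graph has diameter at most $T$. If a common output is wanted, one agent can relay its estimate in $T$ further rounds.

## 6 STATISTICAL GUARANTEE

The following is our main result. It applies to Algorithm 1 and, by Theorem 2, to each agent in Algorithm 2.

**Theorem 3** (Oracle inequality)**.** *Suppose Assumption 2 holds, and let*
$$\bar\theta=\frac\sigma{\sqrt M}\left(\sqrt{2H}+\sqrt{2D}+C\sqrt{\log(H+2)}\right).$$
*With probability at least $1-\delta$,*
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F^2\le\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F^2\le\frac{\sigma^2s}M\left(2\log\frac3\delta+1\right)+\sum_{k\ne l}(\Sigma^\star_{kl})^2\,\mathbb 1\{|\Sigma^\star_{kl}|<\bar\theta\}.\tag{2}$$

There is no condition on the sample size, the eigenvalues or the signal. If all nonzero off-diagonal entries have modulus at least $\bar\theta$, the last sum vanishes.

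**Optimality.** Let $\mathcal P_p(\theta)$ be the class of zero-mean laws such that:

- $\max_k\mathrm E|x_k|^p\le\sigma^{p/2}$;
- the covariance is positive definite and has at most $s$ nonzero entries;
- every nonzero off-diagonal entry has modulus at least $\theta$.

Let $\mathcal R_p(\theta)$ be the infimum of the Frobenius errors that a centralized estimator can guarantee with probability $1-\delta$ throughout this class. We consider sequences of problems with
$$\delta\le1/4,\qquad s\ge2d,\qquad L\to\infty,\qquad H=o(N),\qquad\theta=o(\sigma).\tag{3}$$

**Theorem 4** (Sharp phase transition)**.** *Assume (3) and fix $\epsilon\in(0,1)$.*

*(a) If $\theta\ge(1+\epsilon)\theta^\star$ and $\delta\to0$, then*
$$\mathcal R_4(\theta)=(1+o(1))\,\sigma\sqrt{2sD/N}.$$
*The lower bound holds even if the support is known.*

*(b) If $\theta\le(1-\epsilon)\theta^\star$, then*
$$(2^{-3/2}-o(1))\sqrt{s-d}\;\theta^\star\le\mathcal R_4(\theta)\le C\sqrt s\,\theta^\star.$$

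*(c) If $\theta\le(1-\epsilon)\theta^\star$ and $D=o(L)$, then*
$$\mathcal R_4(\theta)=(1+o(1))\,\sigma\sqrt{2(s-d)L/N}.$$

Algorithm 2 with $\eta\to0$ attains all three upper bounds. If $s/d\to\infty$ and $L\ge3D$, the lower bound in (b) eventually exceeds $1.06$ times the value in (a). In this range, therefore, the dependence of $\theta^\star$ on $\delta$ is exact as well. If $L<3D$, the two regimes have the same order. The lower bounds in (b) and (c) use coordinates equal to $\pm\sqrt\sigma$, so they also hold under the stronger moment assumption of [A].

**Support recovery.** A stronger signal gives an estimate that is both sparse and positive semidefinite.

**Corollary 1.** *Suppose Assumption 2 holds. Replace Steps 1 and 2 of Algorithm 1 by a single selection with $a=\sqrt{2\log(6d^2/\delta)}$ and $b=\sqrt{2\log(3s/\delta)}$. In Step 4, project onto the positive semidefinite matrices supported on $\widehat{\mathcal S}$. If every nonzero off-diagonal entry has modulus at least $\sigma(a+b)/\sqrt M$, then with probability at least $1-\delta$,*
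$$\widehat{\mathcal S}=\mathcal S\quad\text{and}\quad\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F\le\sigma\sqrt{2st/M}.$$

Adding an arbitrarily small multiple of $\mathbf I$ makes $\widehat{\boldsymbol\Sigma}$ positive definite.

**Fewer than four moments.** The next result shows that four moments are necessary for the rate $\sqrt{s/N}$.

**Theorem 5.** *Let $2<p<4$ and $\gamma=1-2/p$, and suppose $\max_k\mathrm E|x_k|^p\le\sigma^{p/2}$. With the scores of Appendix A.5, both algorithms satisfy, with probability at least $1-\delta$,*
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^\star\|_F^2\le5\sigma^2s\left(\frac tM\right)^{2\gamma}+\sum_{k\ne l}(\Sigma^\star_{kl})^2\,\mathbb 1\left\{|\Sigma^\star_{kl}|<C\sigma\left(\frac{H+1}M\right)^\gamma\right\}.$$
*Under (3),*
$$\mathcal R_p(\theta)\asymp\begin{cases}\sigma\sqrt s\,(D/N)^\gamma,&\theta\ge C\sigma(H/N)^\gamma,\\ \sigma\sqrt s\,(H/N)^\gamma,&\theta\le c\sigma(H/N)^\gamma.\end{cases}$$

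## 7 CONCLUSION

Four moments suffice for oracle accuracy, with the optimal leading constant, on any connected network and without knowledge of the sparsity. We have not determined the constant below the threshold when $D\gtrsim L$, or the constants for $p<4$. Our messages contain $O(\log d)$ matrices, whereas those of [A] contain two. The results are theoretical, and we report no experiments.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF THEOREM 1

Put $\alpha=(2a+b)/3$ and $\beta=(a+2b)/3$, and define
$$U(y)=1+ay+\tfrac12a\alpha y^2,\qquad V(y)=1-by+\tfrac12b\beta y^2.$$
Their discriminants are $-a\beta$ and $-b\alpha$, so both are positive on $\mathbb R$. The function $F=a^{-1}\log U+b^{-1}\log V$ has $F(0)=0$ and
$$F'(y)=\frac{(1+\alpha y)V(y)+(-1+\beta y)U(y)}{U(y)V(y)}=\frac{\alpha\beta(a+b)y^3}{2U(y)V(y)}.$$
Hence $F\ge0$, which gives $e^{-b\psi_{a,b}}\le V$. By definition, $e^{a\psi_{a,b}}=U$.

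Let $y_j=\pm x_{jk}x_{jl}/(\sigma\sqrt M)$ and $\mu=\pm\mu_{kl}$. Then $\mathrm Ey_j=\mu/M$, and Cauchy–Schwarz gives $\mathrm Ey_j^2\le1/M$. Since $c_j\in[0,1]$, Jensen's inequality yields
$$\mathrm Ee^{ac_j\psi_{a,b}(y_j)}\le(\mathrm EU(y_j))^{c_j}\le e^{c_ja(\mu+\alpha/2)/M},$$
$$\mathrm Ee^{-bc_j\psi_{a,b}(y_j)}\le(\mathrm EV(y_j))^{c_j}\le e^{c_jb(-\mu+\beta/2)/M}.$$
Multiply over $j$, and use $\alpha/2+(a-b)/6=a/2$ and $\beta/2-(a-b)/6=b/2$. $\square$

### A.2 PROOF OF THEOREM 2

After normalization, the recursion applies $\mathbf P=\mathsf C_T(\mathbf W/\rho)/\mathsf C_T(1/\rho)$ to the local averages. We have $\mathbf P\mathbf 1=\mathbf 1$ and $|\mathsf C_T|\le1$ on $[-1,1]$. Moreover,
$$\mathsf C_T(1/\rho)=\cosh\left(T\operatorname{artanh}\sqrt{1-\rho^2}\right)\ge\tfrac12e^{T\sqrt{1-\rho^2}}\ge m/\eta.$$
Thus $\|\mathbf P-\mathbf 1\mathbf 1^\top/m\|_2\le\eta/m$, and each entry of $\mathbf P$ lies in $[(1-\eta)/m,(1+\eta)/m]$. At agent $i$, observation $j\in\mathcal J_{i'}$ has weight $c_j=MP_{ii'}/n\in(0,1]$. These weights sum to $M$. $\square$

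### A.3 PROOFS OF THEOREM 3 AND COROLLARY 1

We first analyze the rule that combines the levels. Since $t>1$,
$$z_r\ge r+9,\qquad\sum_{r\ge1}z_r^{-3}\le\frac1{162},\qquad h_r\le2z_r.\tag{4}$$
Let $r_0$ be the least $r\in\{1,\dots,R\}$ with $128z_rs_r\le s$, or $R$ if there is none. Put $y=L+t+8$. The integer $r=\lceil L+\log y+6\rceil$ satisfies $z_r\le3y$ and $e^r\ge384ye^L$. Therefore
$$r_0\le L+\log y+7,\qquad z_{r_0}\le3y.\tag{5}$$

**Proposition 1.** *Let $\boldsymbol\mu$ be a matrix supported on $\mathcal S$. Let $\mathbf Z$ be a random matrix and $\widehat{\mathcal S}_1,\dots,\widehat{\mathcal S}_R$ random sets containing the diagonal, with arbitrary dependence. Suppose that, for some $u\ge1$ and $0<\tau_r\le\sqrt{32z_r}$:*

*(i) $\mathrm E\cosh(uZ_{kl})\le e^t$ for all $(k,l)$;*

*(ii) $\mathrm P((k,l)\in\widehat{\mathcal S}_r)\le2e^{-h_r}$ for $(k,l)\notin\mathcal S$;*

*(iii) $\mu_{kl}^2\,\mathrm P((k,l)\notin\widehat{\mathcal S}_r)\le\tau_r^2e^{-t}z_r^{-5}$ whenever $|\mu_{kl}|\ge\tau_r$.*

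*Form $\widehat{\mathcal S}$ as in Algorithm 1. Then, with probability at least $1-\delta$,*
$$\sum_{\widehat{\mathcal S}}Z_{kl}^2+\sum_{\widehat{\mathcal S}^c}\mu_{kl}^2\le s\left(\frac{4t^2}{u^2}+1\right)+\sum_{k\ne l}\mu_{kl}^2\,\mathbb 1\{|\mu_{kl}|<\tau_{r_0}\}.\tag{6}$$

*Proof.* **Step 1: error on the support.** The function $x\mapsto\cosh(u\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. By (i), $\bar Z=(|\mathcal S|^{-1}\sum_{\mathcal S}Z_{kl}^2)^{1/2}$ therefore satisfies $\mathrm E\cosh(u\bar Z)\le e^t$. Markov's inequality gives
$$\mathrm P\left(\sum_{\mathcal S}Z_{kl}^2>\frac{4st^2}{u^2}\right)\le\frac{e^t}{\cosh2t}\le2e^{-t}.\tag{7}$$

**Step 2: levels with $s_r\ge2s$.** Such a level can be active only if it selects at least $s_r/2$ entries outside $\mathcal S$. By (ii), the expected number of those entries is at most $2s_re^{-t}z_r^{-5}$. The probability that any such level is active is thus at most $4e^{-t}\sum_rz_r^{-5}\le e^{-t}/2$.

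**Step 3: false selections and large omissions.** Define
$$\Xi=\sum_{r\le R:\,s_r<2s}\ \sum_{\widehat{\mathcal S}_r\setminus\mathcal S}Z_{kl}^2+\sum_{r\le R}\ \sum_{\widehat{\mathcal S}_r^c}\mu_{kl}^2\,\mathbb 1\{|\mu_{kl}|\ge\tau_r\}.$$
By (i), $\mathrm P(|Z_{kl}|>x)\le2e^{t-ux}$. For $(k,l)\notin\mathcal S$, put $x_0=(t+h_r)/u$. Then (ii) and (4) give
$$\begin{aligned}\mathrm E\left[Z_{kl}^2\mathbb 1\{(k,l)\in\widehat{\mathcal S}_r\}\right]&\le2e^{-h_r}x_0^2+\int_{x_0}^\infty4xe^{t-ux}\,dx\\&\le2e^{-h_r}(t+h_r+2)^2\le18e^{-r-t}z_r^{-3}.\end{aligned}$$
Summing over entries and levels, and using (iii), we obtain
$$\mathrm E\Xi\le se^{-t}\sum_r\left(36z_r^{-3}+32z_r^{-4}\right)\le se^{-t}/4.$$
Hence $\mathrm P(\Xi>s/2)\le e^{-t}/2$.

**Step 4: remaining omissions.** Let $r_1$ be the first active level at or after $r_0$. An entry outside $\widehat{\mathcal S}$ is off-diagonal and lies outside $\widehat{\mathcal S}_{r_1}$. Assign it to the first level $r\in[r_0,r_1]$ that omits it. There are three cases.

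- If $|\mu_{kl}|\ge\tau_r$, its loss is counted in $\Xi$.
- If $|\mu_{kl}|<\tau_r$ and $r=r_0$, its loss is counted in the last sum of (6).
- Otherwise it belongs to $\widehat{\mathcal S}_{r-1}$, and level $r-1$ is inactive. Fewer than $s_{r-1}$ entries of this kind are assigned to $r$.

The third case requires $r_0<R$, and then $128z_{r_0}s_{r_0}\le s$. Its total loss is at most
$$\sum_{r>r_0}32z_rs_{r-1}=32s_{r_0}\sum_{i\ge0}e^{-i}(z_{r_0}+1+i)\le64z_{r_0}s_{r_0}\le s/2.$$

The exceptional events of Steps 1–3 have total probability at most $3e^{-t}=\delta$. Outside them, every entry of $\widehat{\mathcal S}\setminus\mathcal S$ is counted in $\Xi$, and adding the bounds gives (6). $\square$

**Proof of Theorem 3.** Take $Z_{kl}=G^+_{kl}(u,u)-\mu_{kl}$ with $u=\sqrt{2t}$, and $\tau_r=a_r+b_r$. By (4), $\tau_r^2\le16z_r$. Theorem 1 gives (i) directly and (ii) by Markov's inequality. Applied with the sign of $\mu_{kl}$, it also gives
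$$\mathrm P((k,l)\notin\widehat{\mathcal S}_r)\le\exp\left(b_r^2/2-b_r(|\mu_{kl}|-a_r)\right).$$
At $|\mu_{kl}|=\tau_r$, the right side equals $e^{-t}z_r^{-5}$. Since $b_r\tau_r\ge2$, the function $x^2e^{-b_rx}$ decreases on $[\tau_r,\infty)$. This proves (iii).

By (5), $a_{r_0}^2\le2H+C\log(H+2)$ and $b_{r_0}^2\le2D+C\log(H+2)$. Hence $\sigma\tau_{r_0}/\sqrt M\le\bar\theta$. Multiplying (6) by $\sigma^2/M$ proves the second inequality in (2). The first holds because projection onto a closed convex set containing $\boldsymbol\Sigma^\star$ cannot increase the distance to it. $\square$

**Proof of Corollary 1.** Theorem 1 and a union bound over unordered pairs give
$$\mathrm P(\widehat{\mathcal S}\ne\mathcal S)\le d^2e^{-a^2/2}+(s/2)e^{-b^2/2}=\delta/3.$$
When $\widehat{\mathcal S}=\mathcal S$, the projection set contains $\boldsymbol\Sigma^\star$. Now apply (7). $\square$

### A.4 PROOF OF THEOREM 4

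The upper bounds follow from (2), since $\bar\theta=(1+o(1))\theta^\star$ and the last sum in (2) is at most $(s-d)\bar\theta^2$.

For the lower bounds, set $\sigma=1$. Decreasing $\epsilon$ weakens the hypotheses. We may therefore assume that they hold with $2\epsilon$, and let $\epsilon\to0$ at the end.

#### A.4.1 Preliminaries

Our constructions may have singular covariance. Their diagonals are positive, and their nonzero off-diagonal entries strictly exceed $\theta$. Mix such a law with the law of $d$ independent signs, giving the latter weight $\zeta$. For small $\zeta>0$ the mixture belongs to $\mathcal P_p(\theta)$, and the sample law changes by at most $N\zeta$ in total variation. Letting $\zeta\to0$ shows that every radius above $\mathcal R_p(\theta)$ is also guaranteed, with probability $1-\delta$, on the singular laws. We may thus use them directly.

**Lemma 1.** *Consider sequences of one-sample laws with $df/df'=1+\phi$. Suppose that $\|\phi\|_\infty\to0$ and $N\mathrm E_{f'}\phi^2\le(2+o(1))(1-\epsilon)^2h$, where $h\to\infty$. Then $\Lambda=df^N/df'^N$ satisfies $f^N(\Lambda>e^{(1-\epsilon)h})\to0$. Consequently, uniformly over events $A$,*
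$$f^N(A)\le e^{(1-\epsilon)h}f'^N(A)+o(1).$$

*Proof.* Since $\mathrm E_{f'}\phi=0$, the mean of $\log\Lambda$ under $f^N$ is
$$N\mathrm E_{f'}[(1+\phi)\log(1+\phi)]\le((1-\epsilon)^2+o(1))h.$$
Its variance is at most $N\mathrm E_{f'}[(1+\phi)\log^2(1+\phi)]=O(h)$. Apply Chebyshev's inequality. $\square$

**The parity model.** We start from noisy parity distributions, which Dagan & Shamir (2018) used for correlation detection. We embed them so that one hidden parity determines many covariance entries.

Fix an integer $q\ge1$. Let $K$ be the largest power of two not exceeding $e^L/L$, and put
$$\Gamma=\mathbb F_2^{\log_2K},\qquad\chi_g(\omega)=(-1)^{\langle g,\omega\rangle},\qquad w=\left\lfloor\sqrt{\frac{s-d}{(q+1)K}}\right\rfloor.$$
Since $s/K\ge Ls^2/d^2\to\infty$ and $s-d\ge s/2$, we have $w\to\infty$. Hence
$$(q+1)Kw^2=(1-o(1))(s-d),\qquad Kw\le\sqrt{Ks}\le d.\tag{8}$$

Draw $\omega\in\Gamma$ with density $f$ relative to the uniform law, and an independent uniform sign $\xi$. For each $g\in\Gamma$, set a block of $w$ coordinates of $\mathbf x$ equal to $\xi\chi_g(\omega)$. Fill the other coordinates with independent uniform signs. Then $\mathrm E\mathbf x=\mathbf 0$, and block $(g,g')$ of the covariance has constant entry $\mathrm E_f\chi_{g+g'}$.

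We use
$$f=1+\vartheta\sum_{i=1}^q\chi_{g_i},\tag{9}$$
with distinct nonzero $g_i$ and $q\vartheta\le1$. The covariance then has at most $(q+1)Kw^2+d\le s$ nonzero entries, each equal to $1$ or $\vartheta$.

#### A.4.2 Part (a)

Let $\mathbf v$ be a vector of uniform signs whose first $\lfloor\sqrt{s-d}\rfloor$ coordinates coincide and which are otherwise independent. Then $\mathrm E\mathbf v\mathbf v^\top$ is a zero-one matrix. Its number of ones is at most $s$ and equals $(1-o(1))s$.

Fix $\pi\in(0,1/2)$ and put $\Delta=(1-\epsilon)\sqrt{2\pi(1-\pi)D/N}$, which tends to zero. Consider the two laws
$$\mathbf x=(\pi+\Delta)^{-1/4}B\mathbf v,\qquad B\sim\mathrm{Bernoulli}(\pi\pm\Delta),$$
with $B$ independent of $\mathbf v$. Both satisfy Assumption 2. Their covariances have the same support, and their nonzero entries tend to $\sqrt\pi$, so they eventually exceed $\theta$. The Frobenius distance between the covariances is $(2+o(1))\Delta\sqrt{s/\pi}$.

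A guaranteed radius below half this distance would give a test with both errors at most $\delta$. Apply Lemma 1 with $h=D$, taking $f$ to be the law with Bernoulli parameter $\pi$ and $f'$ to be each of the two laws in turn. Both decisions of the test then have $f^N$-probability at most $e^{-\epsilon D}+o(1)\to0$, which is impossible. Thus
$$\mathcal R_4(\theta)\ge(1-\epsilon-o(1))\sqrt{2(1-\pi)sD/N}.$$
Let $\pi,\epsilon\to0$.

#### A.4.3 Part (b)

Take $q=1$ and $\vartheta=(1-\epsilon)\theta^\star$. Let $P_0$ and $P_g$, $g\ne0$, be the sample laws for the densities $1$ and $1+\vartheta\chi_g$. By (8), their covariances are at distance $(1-o(1))\vartheta\sqrt{(s-d)/2}$. A guaranteed radius below half this distance would give one event $A$ with
$$P_0(A)\le\delta,\qquad P_g(A^c)\le\delta\quad\text{for all }g\ne0.$$

Passing to a subsequence, we may assume that $D$ is bounded or tends to infinity. Let $Q_g$ be the sample law for $1+\vartheta'\chi_g$, with $\vartheta'$ chosen as follows.

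- If $D$ is bounded, take $\vartheta'=\vartheta$. Then $Q_g(A)\ge3/4$.
- If $D\to\infty$, take $\vartheta'=(1-\epsilon)\sqrt{2H/N}$. Lemma 1 with $h=D$ gives $Q_g(A^c)\le e^{-\epsilon D}+o(1)$, uniformly in $g$.

In both cases $Q_g(A)\ge3/4$ eventually, and $N\vartheta'^2=(2+o(1))(1-\epsilon)^2H$.

Put $\Lambda_g=dQ_g/dP_0$ and
$$\bar\Lambda=\frac1{K-1}\sum_{g\ne0}\Lambda_g\,\mathbb 1\{\Lambda_g\le e^{(1-\epsilon)H}\}.$$
Distinct nonzero parities are pairwise independent under the uniform law, so the $\Lambda_g$ are pairwise independent under $P_0$. Hence $\mathrm E_0\bar\Lambda\le1$ and $\mathrm{Var}_0\bar\Lambda\le e^{(1-\epsilon)H}/(K-1)$. Lemma 1 with $h=H$, followed by Cauchy–Schwarz, gives
$$\frac34\le\frac1{K-1}\sum_{g\ne0}Q_g(A)\le\mathrm E_0[\bar\Lambda\mathbb 1_A]+o(1)\le\delta+\sqrt{\frac{\delta e^{(1-\epsilon)H}}{K-1}}+o(1).$$
The expression under the root is $O(Le^{-\epsilon H})\to0$. This contradicts $\delta\le1/4$. Letting $\epsilon\to0$ proves (b).

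#### A.4.4 Part (c)

Fix $q$ and take $\vartheta=(1-\epsilon)\sqrt{2L/N}$, which eventually exceeds $\theta$. Choose disjoint sets $\Gamma_1,\dots,\Gamma_q\subset\Gamma\setminus\{0\}$ of size $\lfloor(K-1)/q\rfloor$. Draw $g_i\in\Gamma_i$ independently and uniformly, and sample from (9).

Given any estimate, let $\hat c_g$ be the average of its $Kw^2$ entries in the blocks $(g',g'+g)$, $g'\in\Gamma$. Let $\mathcal L$ consist of the $q^2$ nonzero indices with largest $|\hat c_g|$.

Apply Lemma 1 with $h=L$ and $f'=f-\vartheta\chi_{g_i}$. Its error term is uniform in $g_1,\dots,g_q$, and $f'$ does not depend on $g_i$. Averaging therefore gives
$$\mathrm P(g_i\in\mathcal L)\le e^{(1-\epsilon)L}q^2/|\Gamma_i|+o(1)\to0.$$
With probability tending to one, no $g_i$ belongs to $\mathcal L$. On that event, put $c_*=\min_{g\in\mathcal L}|\hat c_g|$, so that $|\hat c_{g_i}|\le c_*$ for all $i$. By (8), the squared error is at least
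$$Kw^2\left(q^2c_*^2+q(\vartheta-c_*)_+^2\right)\ge Kw^2\vartheta^2\frac{q^2}{q+1}=(1-o(1))\left(\frac q{q+1}\right)^2(s-d)\vartheta^2.$$
For some fixed $g_1,\dots,g_q$, this event has probability greater than $\delta$. Let $q\to\infty$ and $\epsilon\to0$. $\square$

### A.5 PROOF OF THEOREM 5

**Upper bound.** We use a score of the type studied by Chen et al. (2021). Put $\kappa=p/2$, $y_j=x_{jk}x_{jl}/(\sigma M^{1/\kappa})$ and $\mu_{kl}=M^\gamma\Sigma^\star_{kl}/\sigma$, and define
$$G_{kl}(a)=\frac1a\sum_jc_j\log\left(1+ay_j+|ay_j|^\kappa\right).$$
The two numbers $1\pm v+|v|^\kappa$ are positive, and their product $(1+|v|^\kappa)^2-v^2$ is at least $1$. Also $\mathrm Ey_j=\mu_{kl}/M$ and $\mathrm E|y_j|^\kappa\le1/M$. The Jensen argument of A.1 gives
$$\mathrm Ee^{\pm a(G_{kl}(a)-\mu_{kl})}\le e^{a^\kappa}.\tag{10}$$

At level $r$, select the diagonal and the entries with $|G_{kl}(h_r^{1/\kappa})|>2h_r^\gamma$. Estimate the entries of $\widehat{\mathcal S}$ by $\sigma M^{-\gamma}G_{kl}(u)$, where $u=t^{1/\kappa}$.

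Take $\tau_r=4h_r^\gamma$, so that $\tau_r^2\le32z_r$. Inequality (10) gives (i) and (ii) of Proposition 1. It also bounds the omission probability by $\exp(3h_r-h_r^{1/\kappa}|\mu_{kl}|)$, which equals $e^{-h_r}$ at $|\mu_{kl}|=\tau_r$. Condition (iii) follows by the same monotonicity as in A.3. Now (5) and (6) give the oracle inequality, and with it both upper bounds on $\mathcal R_p$. The statistics are additive, so Theorem 2 applies unchanged.

**Lower bounds.** Set $\sigma=1$. The first bound uses the rare-event argument of Devroye et al. (2016). Let $P$ be the law of $\mathbf v/\sqrt2$, with $\mathbf v$ from A.4.2. Obtain $P'$ by replacing this vector with $(2\pi)^{-1/p}\mathbf v$ with probability $\pi=D/(4N)$.

Both laws satisfy the moment and signal conditions. Their nonzero covariance entries differ by at least $(\pi^\gamma-\pi)/2$. As measures, $P'^N\ge(1-\pi)^NP^N\ge\sqrt\delta\,P^N$. A test with error at most $\delta$ under $P$ therefore has error at least $\frac34\sqrt\delta>\delta$ under $P'$. Hence
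$$\mathcal R_p(\theta)\ge c\sqrt s\,(D/N)^\gamma.$$
This proves the first lower bound, and also the second when $L\le D$.

If $L>D$, take the parity model with $q=1$ and densities $1$ and $1+\chi_g$. Multiply $\mathbf x$ by $\pi^{-1/p}B$, where $B\sim\mathrm{Bernoulli}(\pi)$ is independent and now $\pi=L/(2N)$. The moment bound holds. Every nonzero covariance entry equals $\pi^\gamma\ge\frac12(H/N)^\gamma$, which exceeds $\theta$ if $c<1/2$.

The one-sample likelihood ratio is $1+B\chi_g(\omega)$. The sample likelihood ratios thus satisfy
$$\mathrm E_0\Lambda_g\Lambda_{g'}=1\quad(g\ne g'),\qquad\mathrm E_0\Lambda_g^2=(1+\pi)^N\le e^{L/2}.$$
The uniform mixture of the alternatives has $\chi^2$-divergence at most $e^{L/2}/(K-1)\to0$ from the null. Consequently no test has both errors at most $1/4$. Each alternative covariance is at distance $\pi^\gamma\sqrt{Kw^2}\ge c\sqrt s\,(H/N)^\gamma$ from the null covariance, which proves the second lower bound. $\square$
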